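\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gr}{\operatorname{gr}}
\begin{document}

\title{Universal initial policies for the smoothed policy iteration algorithm in continuous Markov decision models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
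To keep policy iteration measurable, Vega-Amaya and Luque-V\'asquez replace the discounted cost of the current policy by its lower semicontinuous envelope. This note asks whether that smoothing step can solve the control problem by itself. A stationary policy is called universal if its smoothed cost is the optimal value function for every continuous one-step cost and every discount factor, subject to a Lyapunov growth condition. From such a policy the algorithm stops after one iteration. For models with Polish spaces, compact and continuously varying action sets and a weakly continuous transition law, it is shown that a universal policy exists if and only if a controlled local Dobrushin condition fails at every order. If the condition holds, there are two bounded costs that no policy can serve simultaneously. For a fixed finite action set, a second result computes the smoothed cost of a Baire generic policy on a residual set of states: it is the value of controlling optimally until the law of the state becomes absolutely continuous with respect to a reference measure, and following the policy afterwards. In that setting either no policy is universal or a generic one is.
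\end{abstract}

\section{Introduction}

Howard's policy iteration (PI) algorithm \cite{Howard} alternates between computing the cost $V_f$ of a stationary policy $f$ and choosing a policy that is greedy for this cost. When the transition law is only weakly continuous, $V_f$ can be too irregular for the usual selection theorems to provide a measurable greedy policy. Yu and Bertsekas \cite{YB} analyze this obstacle and go around it by mixing policy and value iteration, and Granzotto et al.\ \cite{Gran} treat a related feasibility problem for deterministic systems. Vega-Amaya and Luque-V\'asquez \cite{VL} found a particularly short remedy. They insert a \emph{smoothing step}, which replaces $V_f$ by its lower semicontinuous envelope $V_f^e$, and prove that the resulting algorithm converges linearly to the optimal value function $V_*$.

Their rate is that of value iteration, and its proof gives the smoothing step no credit for reducing the error. The present note asks how much of the optimization this step performs. In its extreme form the question is the following.

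\begin{quote}
Is there a policy $f$, chosen before the one-step cost and the discount factor are known, such that $V_f^e=V_*$?
\end{quote}

Such a policy will be called \emph{universal}. It represents the solution of the nonlinear optimality equation as the envelope of the solution of one linear equation, whose transition kernel is the same for all costs. To see why this is possible, take $x_{t+1}=x_t+a_t$ on the real line with $a_t\in\{1,2\}$. Different cosets of the integers never communicate, so a stationary policy can run a different plan on each of them. If every finite plan is tried from some point of every interval, the envelope picks out the best one. On the other hand, noise that mixes the trajectories issued from nearby states forces them to share their actions.

Theorem \ref{main} shows that mixing is the only obstruction. It concerns models with Polish spaces, compact and continuously varying action sets, a weakly continuous transition law, and continuous costs satisfying a Lyapunov condition. If a controlled local Dobrushin condition fails at every order, any policy can be made universal by changing it on a null set of any prescribed $\sigma$-finite measure. If the condition holds at some order, there are two bounded costs such that the smoothed cost of every policy misses the optimum for one of them by a fixed amount.

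For a fixed finite action set, Theorem \ref{generic} describes the smoothing step on both sides of this dichotomy. For a Baire generic policy $f$ and all $x$ in a residual set of states,
\[
V_f^e(x)=\min_{\pi}E_x^\pi\Big[\sum_{t<\tau}\alpha^tC(x_t,a_t)+\alpha^\tau V_f(x_\tau)\Big],
\]
where $\tau$ is the time at which the state enters the absolutely continuous part of its law. At those states no policy gains more from smoothing than this formula allows. Section \ref{examples} makes the results explicit. For instance, a finite partially observed model has a universal policy exactly when no product of its filter matrices has rank one. For a linear system with invertible state matrix, finitely many inputs and Gaussian noise, smoothing a generic policy amounts to $k$ steps of value iteration, where $k\le\infty$ is the controllability index of the noise. These results do not give a fast numerical method. They show that the smoothing step, introduced for the sake of measurability, can contain the whole optimization.

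The linear rate in \cite{VL} seems to be the only earlier estimate for this algorithm. Several ingredients of the present note are classical. Compactness of sets of strategic measures is due to Sch\"al \cite{Schal} and Balder \cite{Balder}. The overlap coefficient goes back to Dobrushin \cite{Dob}, and its local form for uncontrolled chains is treated in \cite{Kulik}. Kernels with mutually singular values are studied in \cite{MPW}. That universal objects tend to be generic is a familiar principle in analysis \cite{GE}, and open-loop inputs that are universal in a different sense appear in \cite{Sontag}. Lookahead up to a stopping time or over several steps has been built into algorithms on purpose \cite{Wessels,Efroni}, whereas here it results from taking an envelope. The smoothing by convolution used in Nash--Moser schemes for Hamilton--Jacobi equations \cite{Gomes} is a different operation.

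\section{Markov decision model}

The state space $X$ and the action space $A$ are Polish. The admissible actions at $x$ form a nonempty set $A(x)\subset A$, and the transition law $Q$ is a stochastic kernel on $X$ given $\K:=\{(x,a):a\in A(x)\}$. Write $Qu(x,a):=\int u(y)Q(dy|x,a)$. The next condition is assumed throughout.

\begin{condition}
\label{CC}
(a) The mapping $x\to A(x)$ is compact-valued, and it is both upper and lower semicontinuous;

(b) $Qu$ is continuous on $\K$ for every bounded continuous $u:X\to\R$.
\end{condition}

Thus $\K$ is closed, and $\K\cap(K\times A)$ is compact for every compact $K\subset X$. The set
\[
D:=\{x\in X:A(x)\text{ has at least two points}\}
\]
of states at which a decision has to be made is open.

Let $\Pi$ be the class of all randomized, history-dependent Borel policies. Let $\F$ be the class of Borel selectors of $A(\cdot)$, identified with the stationary policies, and denote the graph of $f\in\F$ by $\gr f$. The \emph{strategic measure} $P_x^\pi$ is the law on $\K^\infty$ of the process $(x_t,a_t)_{t\ge0}$ under the policy $\pi$ with $x_0=x$. Observe that $P_x^\pi=P_x^f$ if and only if $a_t=f(x_t)$ for all $t$, $P_x^\pi$-a.s. The law of $x_t$ under $P_x^f$ is written $Q_f^t(\cdot|x)$.

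The dynamics are fixed, but the one-step cost $C:\K\to\R$ and the discount factor $\alpha\in(0,1)$ will vary. The pair $(C,\alpha)$ is called \emph{admissible} if it satisfies the following condition.

\begin{condition}
\label{GC}
The function $C$ is continuous, and there are constants $M>0$, $\beta\ge1$ and a function $W:X\to[1,\infty)$ such that $W$ and $QW$ are continuous, $\alpha\beta<1$, and
\[
|C(x,a)|\le MW(x),\qquad QW(x,a)\le\beta W(x)\qquad\forall(x,a)\in\K.
\]
\end{condition}

A bounded continuous cost is admissible with every $\alpha$. For an admissible pair put
\[
V_\pi(x):=E_x^\pi\sum_{t=0}^\infty\alpha^tC(x_t,a_t),\qquad V_*(x):=\inf_{\pi\in\Pi}V_\pi(x),
\]
and $Tu(x):=\inf_{a\in A(x)}[C(x,a)+\alpha Qu(x,a)]$. It is known that $V_*$ is continuous, that $V_*=TV_*$, and that some $f^*\in\F$ attains the infimum in $TV_*$ at every state. Every such selector is optimal. See \cite[Section 8.5]{HL99}.

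The lower semicontinuous envelope of a locally bounded function $u$ is
\[
u^e(x):=\sup_{r>0}\inf_{y\in B_r(x)}u(y),
\]
where $B_r(x)$ is the open ball. It is the least limit of $u(y_n)$ along sequences $y_n\to x$, constant sequences included. Since $V_*$ is continuous,
\begin{equation}
V_*\le V_f^e\le V_f\qquad\forall f\in\F. \label{sandwich}
\end{equation}
Given $f_n$, the smoothed PI algorithm of \cite{VL} chooses a selector $f_{n+1}$ attaining the infimum in $TV_{f_n}^e$. Its stopping test is $V_{f_{n+1}}=V_{f_n}^e$, which implies $V_{f_n}^e=V_*$ \cite[Theorem 4.2(b)]{VL}. Conversely, if $V_{f_n}^e=V_*$, then $f_{n+1}$ is optimal and the test is met.

\begin{definition}
A policy $f\in\F$ is \emph{universal} if $V_f^e=V_*$ on $X$ for every admissible pair $(C,\alpha)$. Equivalently, the smoothed PI algorithm started at $f$ stops after one iteration for every admissible pair.
\end{definition}

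\begin{remark}
(a) The restriction to continuous costs is unavoidable. Given $f\in\F$ and $x\in D$, take $a\in A(x)$ with $a\ne f(x)$. The cost $C=-1_{\{(x,a)\}}$ is lower semicontinuous, and $V_f\equiv0$ while $V_*(x)\le-1$.

(b) Conditions \ref{CC} and \ref{GC} are the hypotheses of \cite[Theorem 4.5]{VL}. That theorem is not used here, and its assertion that $TV_f^e$ is continuous needs a stronger assumption on $Q$. Indeed, if $X=[0,1]$, $A(x)=\{0,1\}$, $Q(\cdot|x,a)=\delta_x$, $C(x,a)=a$ and $f=1_{(0,1]}$, then $TV_f^e=\alpha(1-\alpha)^{-1}1_{(0,1]}$.
\end{remark}

\section{Local Dobrushin condition and preliminary results}

Convergence of measures means weak convergence unless stated otherwise, and $\|\cdot\|$ is the total variation norm. For finite measures $\mu,\nu$ on $X$, let $\mu\wedge\nu$ be the largest measure dominated by both. Then
\begin{equation}
\|\mu\wedge\nu\|=\min_B\,[\mu(B)+\nu(X\setminus B)]=\inf_\varphi\Big[\int\varphi\,d\mu+\int(1-\varphi)\,d\nu\Big], \label{overlap}
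\end{equation}
where $B$ ranges over the Borel sets and $\varphi$ over the continuous functions from $X$ to $[0,1]$. Hence $\|\mu\wedge\nu\|$ is weakly upper semicontinuous, it is $1$-Lipschitz in each argument for the norm, and it vanishes exactly when $\mu\perp\nu$. Moreover,
\begin{equation}
\|\mu\wedge\nu\wedge\rho\|\ge\|\mu\wedge\rho\|+\|\nu\wedge\rho\|-\|\rho\|. \label{three}
\end{equation}

A \emph{tube} is a relatively open set $O\subset\K$ for which the class $\F_O:=\{g\in\F:\gr g\subset O\}$ is nonempty.

\begin{condition}
\label{LD}
Local Dobrushin condition of order $t\ge0$, or LD$(t)$: there are a nonempty open set $U\subset X$, a tube $O$ and a constant $\delta>0$ such that
\[
\big(Q_g^t(\cdot|x)\wedge Q_h^t(\cdot|y)\big)(D)\ge\delta\qquad\forall x,y\in U,\ \ g,h\in\F_O.
\]
\end{condition}

This condition involves neither the cost nor the discount factor. LD$(0)$ says that $D$ contains an isolated point of $X$.

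\begin{lemma}
\label{L1}
Let $Z$ be a Polish space, let $z\to\theta_z$ be a weakly continuous family of probability measures on $X$, and let $\nu$ be a finite measure on $X$. Then $\{z:\theta_z\perp\nu\}$ is a $G_\delta$ set. If it is not dense, there is a nonzero measure $\rho\le\nu$ such that $\|\theta_z\wedge\rho\|\ge\frac45\|\rho\|$ for all $z$ in a nonempty open set.
\end{lemma}

\begin{proof}
The set in question is the zero set of a nonnegative upper semicontinuous function, so it is a $G_\delta$. Since $L^1(\nu)$ is separable, the nonzero measures dominated by $\nu$ have a countable norm-dense subset $\{\rho_j\}$. The sets
\[
Z_j:=\{z:\|\theta_z\wedge\rho_j\|\ge\tfrac45\|\rho_j\|\}
\]
are closed. If $\theta_z\wedge\nu\ne0$, then $z\in Z_j$ whenever $\rho_j$ is close enough to $\theta_z\wedge\nu$. Thus, if $\{z:\theta_z\perp\nu\}$ is not dense, the sets $Z_j$ cover a nonempty open set. By Baire's theorem one of them has an interior point.
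\end{proof}

Equip the sets
\[
\cP:=\{P_x^\pi:x\in X,\pi\in\Pi\},\qquad\cS:=\{P_x^g:x\in X,g\in\F\}
\]
with the weak topology. For $P\in\cP$ let $P_t$ be the law of $x_t$. Both $P_t$ and the initial state are continuous functions of $P$. Parts (a) and (b) of the next lemma follow the standard arguments of \cite{Schal,Balder}.

\begin{lemma}
\label{L2}
(a) If $y_n\to x$, every sequence $P_{y_n}^{\pi_n}$ has a subsequence converging to some $P_x^\pi$.

(b) For each admissible pair, the mapping $P_x^\pi\to V_\pi(x)$ is continuous on $\cP$.

(c) The space $\cS$ is Polish.
\end{lemma}

\begin{proof}
(a) A probability measure $P$ on $\K^\infty$ belongs to $\cP$ if and only if $x_0$ is a.s.\ constant and
\[
E_P\big[\varphi(x_0,a_0,\dots,x_t,a_t)\,\big(u(x_{t+1})-Qu(x_t,a_t)\big)\big]=0
\]
for all $t$ and all bounded continuous $\varphi,u$. (A policy is recovered from the conditional laws of the actions.) By Condition \ref{CC}(b), $\cP$ is therefore closed, and hence Polish.

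Along the given sequence the laws of $x_0$ are tight. If the laws of $x_t$ are tight, so are those of $(x_t,a_t)$, by Condition \ref{CC}(a). Then so are those of $x_{t+1}$, because $Q$ maps compact subsets of $\K$ onto weakly compact, hence tight, families. Prohorov's theorem gives the assertion.

(b) Let $P^n\to P$, with initial states $y_n\to x$. Suppose that $E_{P^n}W(x_t)\to E_PW(x_t)$, which is true for $t=0$. Then $W(x_t)$ is uniformly integrable under the measures $P^n$. It follows that $E_{P^n}\psi(x_t,a_t)\to E_P\psi(x_t,a_t)$ for every continuous $\psi$ such that $|\psi|$ is dominated by a multiple of $W$. The choice $\psi=QW$ continues the induction, and $\psi=C$ gives the convergence of each term of the cost series. The $t$-th term is bounded by $M(\alpha\beta)^t\sup_nW(y_n)$, so the sums converge too.

(c) The measure $\mu_P:=\sum_t2^{-t-1}P[(x_t,a_t)\in\cdot\,]$ depends continuously on $P\in\cP$. Moreover, $P\in\cS$ if and only if $\mu_P$ is carried by the graph of a selector, that is, if and only if the conditional law of $a$ given $x$ under $\mu_P$ is a.s.\ a point mass. Take continuous functions $\varphi_j:A\to[0,1]$, $j\ge1$, that separate points, and put
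\[
\Delta_j(P):=\inf_u\int(\varphi_j(a)-u(x))^2\,d\mu_P,
\]
with $u$ ranging over the bounded continuous functions. This is the mean conditional variance of $\varphi_j(a)$ given $x$, and it is upper semicontinuous in $P$. Hence $\cS=\bigcap_j\{\Delta_j=0\}$ is a $G_\delta$ subset of $\cP$.
\end{proof}

The next lemma shows that neighborhoods in $\cS$ can be described by costs and by tubes.

\begin{lemma}
\label{L3}
Let $\cU$ be a neighborhood of $P_x^g$ in $\cS$ and let $\alpha\in(0,1)$. Then:

(a) there are a bounded continuous cost and an open set $U\ni x$ such that $V_*(x)<1$, and $P_y^h\in\cU$ whenever $y\in U$, $h\in\F$ and $V_h(y)<1$;

(b) there are a tube $O$ and an open set $U'\ni x$ such that $P_y^h\in\cU$ for all $y\in U'$ and $h\in\F_O$.
\end{lemma}

\begin{proof}
(a) The finite measure $\mu:=\sum_t\alpha^tP_x^g[(x_t,a_t)\in\cdot\,]$ is carried by $\gr g$. Choose nonempty compact sets $K_j\subset\gr g$ with $\sum_{j\ge1}\mu(\K\setminus K_j)<1$, and define
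\[
C_n:=\sum_{j=1}^n\min\{1,\,n\operatorname{dist}(\cdot,K_j)\}.
\]
These bounded continuous costs increase to $C_\infty:=\sum_j1_{\K\setminus K_j}$, which is infinite off $\gr g$. Use a superscript $n$ for quantities computed with $C_n$. Then $V_*^n(x)\le V_g^n(x)\le\int C_\infty\,d\mu<1$.

Suppose that the choice $C=C_n$, $U=B_{1/n}(x)$ fails for every $n$. Then there are $y_n\to x$ and $h_n\in\F$ with $V_{h_n}^n(y_n)<1$ and $P_{y_n}^{h_n}\notin\cU$. By Lemma \ref{L2}, a subsequence of these measures converges to some $P_x^\pi$, and $V_\pi^k(x)\le1$ for every $k$. By monotone convergence the $C_\infty$-cost of $\pi$ at $x$ is finite. Thus $(x_t,a_t)\in\gr g$ a.s.\ for every $t$, so $P_x^\pi=P_x^g$. This contradicts $P_{y_n}^{h_n}\notin\cU$.

(b) Take $C$ and $U$ from part (a), and $\varepsilon>0$ with $V_*(x)<1-\varepsilon$. Put $U':=\{y\in U:V_*(y)<1-\varepsilon\}$ and
\[
O:=\{(y,a)\in\K:C(y,a)+\alpha QV_*(y,a)<V_*(y)+(1-\alpha)\varepsilon\}.
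\]
Both sets are open, and $\gr f^*\subset O$. For $h\in\F_O$, iterating the inequality that defines $O$ gives $V_h\le V_*+\varepsilon$. Hence $V_h<1$ on $U'$, and part (a) applies.
\end{proof}

\begin{lemma}
\label{L4}
For each $t\ge0$ the following statements are equivalent:

(a) LD$(t)$ holds;

(b) for some finite measure $\nu$ carried by $D$, the set $\{P\in\cS:P_t\perp\nu\}$ is not dense in $\cS$;

(c) there are a nonzero finite measure $\rho$ carried by $D$ and a nonempty open set $\cU\subset\cS$ such that $\|P_t\wedge\rho\|\ge\frac34\|\rho\|$ for all $P\in\cU$, and membership in $\cU$ depends only on the law of $(x_0,a_0,\dots,x_{t-1},a_{t-1},x_t)$.
\end{lemma}

\begin{proof}
For a nonempty open set $U\subset X$, a tube $O$ and $\eta>0$, let
\[
\cU(U,O,\eta):=\{P_y^g\in\cS:\ y\in U,\ P_y^g[(x_s,a_s)\in O\ \ \forall s<t]>1-\eta\}.
\]
This set is nonempty and open, and it has the dependence property required in (c). Fix $g_0\in\F_O$. Given $P_y^g\in\cU(U,O,\eta)$, define $h\in\F_O$ by $h(z):=g(z)$ if $(z,g(z))\in O$, and $h(z):=g_0(z)$ otherwise. The two chains started at $y$ have the same law up to time $t$ on the event that $(x_s,g(x_s))\in O$ for all $s<t$. So $Q_g^t(\cdot|y)$ and $Q_h^t(\cdot|y)$ differ by at most $\eta$ on every Borel set. By (\ref{overlap}), for every finite measure $\nu$,
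\begin{equation}
\|P_t\wedge\nu\|\ge\inf_{y\in U,\,h\in\F_O}\|Q_h^t(\cdot|y)\wedge\nu\|-\eta\qquad\forall P\in\cU(U,O,\eta). \label{near}
\end{equation}

Assume (a). Fix $y_0\in U$ and let $\nu$ be the restriction of $Q_{g_0}^t(\cdot|y_0)$ to $D$. Then (\ref{near}) with $\eta=\delta/2$ gives (b).

Assume (b). Lemmas \ref{L1}, \ref{L2}(c) and \ref{L3}(b) provide a nonzero measure $\rho\le\nu$, a nonempty open set $U$ and a tube $O$ such that
\[
\|Q_h^t(\cdot|y)\wedge\rho\|\ge\tfrac45\|\rho\|\qquad\forall y\in U,\ h\in\F_O.
\]
Now (\ref{three}) gives (a) with $\delta=\frac35\|\rho\|$, and (\ref{near}) with $\eta=\|\rho\|/20$ gives (c). Finally, (c) implies (b) with $\nu=\rho$.
\end{proof}

\section{The existence of universal policies}

\begin{theorem}
\label{main}
Suppose that Condition \ref{CC} holds. A universal policy exists if and only if LD$(t)$ fails for every $t\ge0$. More precisely:

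(a) if LD$(t)$ fails for every $t$, then for each $f\in\F$ and each $\sigma$-finite measure $m$ on $X$ there is a universal policy equal to $f$ $m$-almost everywhere;

(b) if LD$(t)$ holds for some $t$, then there is a state $x$ with the following property. For each $\alpha\in(0,1)$ there are bounded continuous costs $C_1,C_2$ whose cost functions $V_f^i$ and value functions $V_*^i$ satisfy
\[
\max_{i=1,2}\big[(V_f^i)^e(x)-V_*^i(x)\big]\ge1\qquad\forall f\in\F.
\]
\end{theorem}

\begin{proof}
(a) Let $m_0$ be a finite measure with the same null sets as $m$, and let $\{\cU_k\}_{k\ge1}$ be a base of nonempty open sets of $\cS$. Suppose that finite measures $m_0,\dots,m_{k-1}$ have been defined, and let $\nu$ be the restriction of their sum to $D$. By Lemmas \ref{L1} and \ref{L4}, each set $\{P\in\cS:P_t\perp\nu\}$ is a dense $G_\delta$. Since $\cS$ is Polish, some $P^k=P_{z_k}^{g_k}\in\cU_k$ belongs to all of them. Put $m_k:=\sum_t2^{-t-1}P_t^k$.

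The restrictions of $m_0,m_1,\dots$ to $D$ are pairwise singular. Being countably many, they are carried by pairwise disjoint Borel sets $B_0,B_1,\ldots\subset D$. Define $\tilde f:=g_k$ on $B_k$ for $k\ge1$, and $\tilde f:=f$ elsewhere. All selectors coincide outside $D$. Hence $\tilde f=f$ $m$-a.e., and $\tilde f=g_k$ $m_k$-a.e.\ for $k\ge1$. The latter equality gives $P_{z_k}^{\tilde f}=P^k\in\cU_k$. Thus $\{P_y^{\tilde f}:y\in X\}$ is dense in $\cS$.

Now fix an admissible pair, an optimal policy $f^*\in\F$ and a state $x$. Choose $y_n$ with $P_{y_n}^{\tilde f}\to P_x^{f^*}$. Then $y_n\to x$, and $V_{\tilde f}(y_n)\to V_*(x)$ by Lemma \ref{L2}(b). Together with (\ref{sandwich}), this shows that $V_{\tilde f}^e(x)=V_*(x)$.

(b) Let $t$ be the \emph{least} order for which LD$(t)$ holds, and take $\rho$ and $\cU$ from Lemma \ref{L4}(c). For each $s<t$ the set $\{P\in\cS:P_s\perp\rho\}$ is a dense $G_\delta$. Hence there are $P^1=P_x^{g_1}\in\cU$ and a Borel set $N\subset D$ carrying $\rho$ such that
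\begin{equation}
P^1[x_s\in N]=0\qquad\forall s<t. \label{avoid}
\end{equation}
By Castaing's theorem \cite[Corollary 18.14]{AB}, there is a sequence in $\F$ whose values at each state $z$ are dense in $A(z)$. For $z\in N$ let $g_2(z)$ be the first of these values that differs from $g_1(z)$, and put $g_2:=g_1$ off $N$. By (\ref{avoid}), the measures $P^1$ and $P^2:=P_x^{g_2}$ give the same law to $(x_0,a_0,\dots,a_{t-1},x_t)$. Therefore $P^2\in\cU$.

\emph{Claim.} There are neighborhoods $\cU_1$ of $P^1$ and $\cU_2$ of $P^2$ such that, for every $f\in\F$, the set $\{P_y^f:y\in X\}$ misses at least one of them.

If not, there are $f_n\in\F$ and states $y_n,z_n$ such that $P_{y_n}^{f_n}\to P^1$ and $P_{z_n}^{f_n}\to P^2$, with all these measures in $\cU$. By (\ref{three}), the measure
\[
\sigma_n:=Q_{f_n}^t(\cdot|y_n)\wedge Q_{f_n}^t(\cdot|z_n)\wedge\rho
\]
has mass at least $\|\rho\|/2$. Let $\hat\sigma_n$ be its image under $z\to(z,f_n(z))$. Since $\sigma_n\le\rho$, Condition \ref{CC}(a) shows that $\{\hat\sigma_n\}$ is tight. So a subsequence converges to a nonzero measure $\hat\sigma$ on $\K$.

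Each $\hat\sigma_n$ is dominated by the law of $(x_t,a_t)$ under $P_{y_n}^{f_n}$, and also by its law under $P_{z_n}^{f_n}$. Inequalities between measures pass to weak limits. Hence $\hat\sigma$ is dominated by the law of $(x_t,a_t)$ under each of $P^1$ and $P^2$, and its marginal on $X$ is dominated by $\rho$. Thus $\hat\sigma$ is carried by
\[
\gr g_1\cap\gr g_2\cap(N\times A)=\emptyset.
\]
This contradiction proves the claim.

Given $\alpha$, apply Lemma \ref{L3}(a) to $\cU_1$ and $\cU_2$ to obtain costs $C_i$ and open sets $U_i\ni x$. By the claim, for every $f\in\F$ there is an index $i$ such that $V_f^i\ge1$ on $U_i$, and then $(V_f^i)^e(x)\ge1$. The number $\varepsilon:=\min_i[1-V_*^i(x)]$ is positive and does not depend on $f$. Dividing both costs by $\varepsilon$ completes the proof.
\end{proof}

\begin{remark}
(a) For one cost there is always a policy with $V_f^e=V_*$, namely an optimal one. By Theorem \ref{main}, if for a single discount factor every \emph{two} bounded continuous costs have such a policy in common, then all admissible pairs have one in common.

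(b) A universal policy is not a good policy. Applying the definition to $-C$ shows that the upper semicontinuous envelope of its cost is the worst value $\sup_\pi V_\pi$.
\end{remark}

\section{The smoothing step for finite action sets}

In this section $A$ is a finite set with $q\ge2$ elements and $A(x)=A$ for all $x$. Define
\[
\bar Q(\cdot|x):=\frac1q\sum_{a\in A}Q(\cdot|x,a),\qquad\lambda_x:=\sum_{t=0}^\infty2^{-t-1}\bar Q^t(\cdot|x).
\]
The mapping $x\to\lambda_x$ is weakly continuous. With $c_t:=2(2q)^t$, every policy $\pi$ satisfies
\begin{equation}
P_x^\pi[x_t\in\cdot\,]\le q^t\bar Q^t(\cdot|x)\le c_t\lambda_x. \label{dom}
\end{equation}
Two stationary policies generate the same process until it visits a state where they differ. So (\ref{dom}) gives
\begin{equation}
\lambda_x(g_n\ne g)\to0\quad\Longrightarrow\quad P_x^{g_n}\to P_x^g. \label{stab}
\end{equation}

Fix a \emph{reference measure}, that is, a probability measure $m$ on $X$ with full support such that $m\bar Q\ll m$. One always exists: take $\sum_{i\ge1}2^{-i}\lambda_{z_i}$ with $\{z_i\}$ dense in $X$. The pseudometric $d_m(f,g):=m(f\ne g)$ makes $\F$ complete, so Baire's theorem holds in $(\F,d_m)$.

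Let $\lambda_x^{ac}$ be the absolutely continuous part of $\lambda_x$ with respect to $m$. Choose a Borel set $N_x$ such that $m(N_x)=1$ and $\lambda_x^{ac}$ is the restriction of $\lambda_x$ to $N_x$. This set is unique up to $\lambda_x$-null sets. For the process started at $x$ put
\[
\tau:=\inf\{t\ge0:x_t\in N_x\}.
\]
For an admissible pair and $f\in\F$ define
\begin{equation}
J_f(x):=\inf_{\pi\in\Pi}E_x^\pi\Big[\sum_{t<\tau}\alpha^tC(x_t,a_t)+\alpha^\tau V_f(x_\tau)\Big], \label{J}
\end{equation}
where the last term is zero if $\tau=\infty$. Say that $\pi$ \emph{obeys $f$ from $x$} if $P_x^\pi[x_t\in N_x,\ a_t\ne f(x_t)]=0$ for all $t$.

The proofs use the following standard fact \cite[Section 8.3]{HL99}. A model with finite action sets and Borel data satisfying the growth inequalities of Condition \ref{GC} has an optimal stationary policy, with no continuity in the state required.

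\begin{lemma}
\label{L5}
For every admissible pair, $f\in\F$ and $x\in X$,
\begin{align*}
J_f(x)&=\min\{V_\pi(x):\pi\text{ obeys }f\text{ from }x\}\\
&=\min\{V_g(x):g\in\F,\ g=f\ \ m\text{-a.e.}\}.
\end{align*}
\end{lemma}

\begin{proof}
Since $m\bar Q\ll m$, the equality $\bar Q(N_x|z)=1$ holds for $m$-a.e.\ $z$, and hence for $\lambda_x$-a.e.\ $z\in N_x$. By (\ref{dom}), under any policy the process started at $x$ a.s.\ stays in $N_x$ from time $\tau$ on. So obeying $f$ means acting freely before $\tau$ and using $f$ afterwards, and for such a policy the expectation in (\ref{J}) is $V_\pi(x)$.

It follows that $J_f(x)$ is the optimal value at $x$ of the model in which only the action $f(z)$ is allowed at each $z\in N_x$. That model has an optimal stationary policy, which equals $f$ on $N_x$ and thus $m$-a.e. Conversely, if $g=f$ $m$-a.e., then $g=f$ $\lambda_x$-a.e.\ on $N_x$, so $g$ obeys $f$ from $x$.
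\end{proof}

The following set of states depends only on $Q$ and $m$:
\[
X_0:=\big\{x\in X:\ \|\lambda_y\wedge\lambda_x^{ac}\|\to\|\lambda_x^{ac}\|\ \text{ as }y\to x\big\}.
\]

\begin{lemma}
\label{L6}
(a) The set $X_0$ is residual in $X$.

(b) If $x\in X_0$, $f\in\F$ and $P_{y_n}^f\to P_x^\pi$, then $\pi$ obeys $f$ from $x$.
\end{lemma}

\begin{proof}
(a) Let $\{\nu_j\}$ be norm-dense among the finite measures $\nu\ll m$. Each function $y\to\|\lambda_y\wedge\nu_j\|$ is bounded and upper semicontinuous, so its continuity points form a residual set. Let $x$ be a continuity point of all of them. By uniform approximation, $y\to\|\lambda_y\wedge\nu\|$ is continuous at $x$ for every finite $\nu\ll m$. Taking $\nu=\lambda_x^{ac}$ gives $x\in X_0$.

(b) For a measure $\nu$ on $X$ let $\nu^f$ be its image under $z\to(z,f(z))$. Since $y_n\to x$ and $A$ is finite, along a subsequence $(\lambda_{y_n})^f$ converges to a measure $\Lambda$ whose marginal on $X$ is $\lambda_x$. Since $x\in X_0$,
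\[
(\lambda_{y_n})^f\ge(\lambda_{y_n}\wedge\lambda_x^{ac})^f\to(\lambda_x^{ac})^f\quad\text{in norm}.
\]
Thus $\Lambda-(\lambda_x^{ac})^f$ is a nonnegative measure, and its marginal $\lambda_x-\lambda_x^{ac}$ vanishes on $N_x$. Consequently,
\[
\Lambda\{(z,a):z\in N_x,\ a\ne f(z)\}=0.
\]
By (\ref{dom}), the law of $(x_t,a_t)$ under $P_{y_n}^f$ is at most $c_t(\lambda_{y_n})^f$. Its law under $P_x^\pi$ is therefore at most $c_t\Lambda$, which proves the assertion.
\end{proof}

\begin{theorem}
\label{generic}
Suppose that Condition \ref{CC} holds with a fixed finite set of at least two actions, and let $m$ be a reference measure. There is a dense $G_\delta$ subset $\G$ of $(\F,d_m)$ such that, for every admissible pair:

(a) $V_f^e\ge J_f$ on $X_0$ for every $f\in\F$;

(b) $V_f^e=J_f$ on $X_0$ and $V_f^e=J_f^e$ on $X$ for every $f\in\G$.
\end{theorem}

\begin{proof}
(a) Let $x\in X_0$, and take $y_n\to x$ with $V_f(y_n)\to V_f^e(x)$. By Lemma \ref{L2}, along a subsequence $P_{y_n}^f\to P_x^\pi$, and $V_\pi(x)=V_f^e(x)$. Lemmas \ref{L6}(b) and \ref{L5} give $V_\pi(x)\ge J_f(x)$.

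(b) For $\cU$ in a fixed countable base of $\cS$ let
\[
H_\cU:=\{f\in\F:\ m\{y:P_y^f\in\cU\}>0\}.
\]
This set is open. Indeed, suppose that $f_n\notin H_\cU$ and $d_m(f_n,f)\to0$. Since $\int\lambda_y\,m(dy)\ll m$, along a subsequence $\lambda_y(f_n\ne f)\to0$ for $m$-a.e.\ $y$. By (\ref{stab}), for $m$-a.e.\ $y$ the measure $P_y^f$ is a limit of points outside $\cU$. So $f\notin H_\cU$.

The boundary of an open set is closed and nowhere dense. Hence
\[
\G:=\F\setminus\bigcup_\cU\partial H_\cU
\]
is a dense $G_\delta$ set, and it does not depend on $(C,\alpha)$.

Let $f\in\G$ and $x\in X$, let $g=f$ $m$-a.e., and let $\cU$ be a basic set containing $P_x^g$. It will be shown that $f\in H_\cU$. The Borel sets with $(m+\lambda_x)$-null boundary form an algebra that generates the Borel $\sigma$-algebra. Approximating the level sets of $g$ within this algebra gives policies $g_n$ that are continuous at $\lambda_x$-a.e.\ point and satisfy $(m+\lambda_x)(g_n\ne g)\to0$. By (\ref{stab}), $P_x^{g_n}\in\cU$ for large $n$.

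For fixed $n$, the mapping $y\to P_y^{g_n}$ is continuous at $x$. To see this, let $P_x^\pi$ be a subsequential limit as $y\to x$, as in Lemma \ref{L2}(a). Under $P_x^\pi$ each pair $(x_t,a_t)$ a.s.\ lies in the closure of $\gr g_n$, and by (\ref{dom}) $x_t$ is a.s.\ a continuity point of $g_n$. Hence $a_t=g_n(x_t)$ a.s., and $P_x^\pi=P_x^{g_n}$.

Since $m$ has full support, it follows that $g_n\in H_\cU$ for large $n$. As $d_m(g_n,f)\to0$ and $f\notin\partial H_\cU$, this gives $f\in H_\cU$.

Thus $P_x^g$ lies in the closure of $\{P_y^f:y\in X\}$, and Lemma \ref{L2}(b) yields $V_f^e(x)\le V_g(x)$. Minimizing over $g$ and using Lemma \ref{L5},
\begin{equation}
V_f^e\le J_f\le V_f\quad\text{on }X. \label{upper}
\end{equation}
Taking envelopes gives $V_f^e=J_f^e$, and part (a) gives $V_f^e=J_f$ on $X_0$.
\end{proof}

\begin{corollary}
\label{zeroone}
Under the assumptions of Theorem \ref{generic}, the following statements are equivalent:

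(a) a universal policy exists;

(b) every policy in $\G$ is universal;

(c) $\lambda_x\perp m$ for a dense set of states $x$;

(d) $\inf_{x,y\in U}\|\bar Q^t(\cdot|x)\wedge\bar Q^t(\cdot|y)\|=0$ for every $t\ge0$ and every nonempty open set $U\subset X$.
\end{corollary}

\begin{proof}
(a)$\Rightarrow$(c). Let $f$ be universal. By Lemma \ref{L6}(a), it suffices to show that $\lambda_x(N_x)=0$ for $x\in X_0$. Suppose otherwise. Then uniformly random actions lead from $x$ to $N_x$ with positive probability. Hence so does a stationary policy $g$ that is optimal for the Borel cost $-1_{N_x}$. Change $g$ so that it differs from $f$ at every point of $N_x$. This does not affect the law of $\tau$, so $g$ does not obey $f$ from $x$. However, universality and Lemma \ref{L3}(a) show that every neighborhood of $P_x^g$ contains some $P_y^f$. This contradicts Lemma \ref{L6}(b).

(c)$\Rightarrow$(b). If $\lambda_x\perp m$, then $\tau=\infty$ a.s.\ under every policy, and $J_f(x)=V_*(x)$. For $f\in\G$, (\ref{sandwich}) and (\ref{upper}) show that the nonnegative lower semicontinuous function $V_f^e-V_*$ vanishes on a dense set. Hence it vanishes everywhere.

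(c)$\Rightarrow$(d). Take $x\in U$ such that $\lambda_x$ is carried by an $m$-null set $Z$. Then $\lambda_y(Z)=0$ for $m$-a.e.\ $y$, so $\lambda_y\perp\lambda_x$ for some $y\in U$.

Finally, (b) implies (a) because $\G$ is nonempty, and (d) implies (a) by (\ref{dom}) and Theorem \ref{main}.
\end{proof}

\begin{remark}
Taking $g=f$ in the proof of Theorem \ref{generic}(b) shows that, for $f\in\G$, the infimum of $V_f$ over any nonempty open set equals its $m$-essential infimum. The conclusions about policies in $\G$ therefore remain valid if the smoothing step disregards $m$-null sets.
\end{remark}

\section{Examples}
\label{examples}

Condition \ref{CC} holds in each of the following models. The first one has a continuum of actions.

\begin{proposition}
Consider the inventory model with backlogging $x_{t+1}=x_t+a_t-\xi_t$, where $X=\R$, $A(x)=[0,\theta]$ with $\theta>0$, and the demands $\xi_t$ are i.i.d. A universal policy exists if and only if the law of the demand is singular with respect to Lebesgue measure.
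\end{proposition}

\begin{proof}
Let $\zeta$ be the law of $-\xi_0$. If $\zeta$ has a nonzero absolutely continuous part, continuity of translations in $L^1(\R)$ gives LD$(1)$ with $U=(-r,r)$ and $O=\R\times[0,r)$ for small $r$.

If $\zeta$ is singular, it is carried by a Lebesgue-null Borel set $Z$ with $Z+\mathbb{Q}=Z$. By Fubini's theorem, $\zeta(Z-c)=0$ for some $c\in\R$. Each section of a tube $O$ contains an interval. Taking the first suitable rational number in a fixed enumeration gives $g,h\in\F_O$ with $z+g(z)\in\mathbb{Q}$ and $z+h(z)\in c+\mathbb{Q}$ for all $z$. Then $Q_g^t(Z|x)=1$ and $Q_h^t(Z|x)=0$ for all $x$ and $t\ge1$, so LD$(t)$ fails. LD$(0)$ fails because $\R$ has no isolated points. Theorem \ref{main} completes the proof.
\end{proof}

Next consider a partially observed model with $d\ge2$ hidden states, $q\ge2$ actions and finitely many observations. Let $\Phi_{a,o}(i,j)$ be the probability of moving from $i$ to $j$ and observing $o$ under the action $a$. The state is a probability row vector $x$. It moves to $x\Phi_{a,o}/|x\Phi_{a,o}|$ with probability $|x\Phi_{a,o}|$, where $|\cdot|$ is the sum of the entries.

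\begin{proposition}
\label{matrices}
(a) The partially observed model has a universal policy if and only if no finite product of the matrices $\Phi_{a,o}$ has rank one.

(b) A switched linear system $x_{t+1}=\Phi_{a_t}x_t$ on $\R^d$, with a finite set of at least two actions, has a universal policy if and only if no finite product of the matrices $\Phi_a$ is zero.
\end{proposition}

\begin{proof}
Both parts use Corollary \ref{zeroone}(d).

(a) Here $\bar Q^t(\cdot|x)=q^{-t}\sum_\Phi|x\Phi|\,\delta_{x\Phi/|x\Phi|}$, where the sum runs over the products of length $t$, with multiplicity, and zero terms are omitted. A product of rank one contributes an atom whose position does not depend on $x$, and whose mass is bounded below near any interior point of the simplex. So (d) fails in this case.

Otherwise every nonzero product $\Phi$, including the empty one, has rank at least two. For each vector $b$, the set $\{y:y\Phi\in\R b\}$ is then a proper subspace, so it is nowhere dense in the simplex. Given $x\in U$, one can therefore find $y\in U$ such that the finite supports of $\bar Q^t(\cdot|x)$ and $\bar Q^t(\cdot|y)$ are disjoint.

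(b) A zero product of length $t$ gives $\bar Q^t(\{0\}|x)\ge q^{-t}$ for all $x$. If there is none, each set $\{y:\Phi y=b\}$ is nowhere dense, and the preceding argument applies.
\end{proof}

\begin{remark}
The criterion in Proposition \ref{matrices}(a) holds whenever the transition matrices are invertible and all observation probabilities are positive. As for part (b), Paterson \cite{Pat} proved that no algorithm decides whether a finite set of integer $3\times3$ matrices has a zero product. So the existence of a universal policy is undecidable for such systems.
\end{remark}

Now let $X=\R^d$, let $A$ be finite with at least two elements, and let
\[
x_{t+1}=\Phi x_t+b(a_t)+\Gamma\xi_t,
\]
where $\Phi$ is invertible and the $\xi_t$ are independent standard Gaussian vectors. Any probability measure $m$ equivalent to Lebesgue measure is a reference measure. Let $k$ be the least $t\ge1$ such that $[\Gamma,\Phi\Gamma,\dots,\Phi^{t-1}\Gamma]$ has rank $d$, with $k:=\infty$ if there is none.

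\begin{proposition}
\label{gauss}
If $k=\infty$, every $f\in\G$ is universal. If $k<\infty$, no policy is universal, and for every admissible pair
\[
V_f^e\ge T^kV_f\quad\forall f\in\F,\qquad V_f^e=T^kV_f\quad\forall f\in\G,
\]
at every point of $\R^d$.
\end{proposition}

\begin{proof}
The measure $\bar Q^t(\cdot|x)$ is the translate by $\Phi^tx$ of a fixed finite mixture of Gaussian laws. Their common covariance has the same range as $[\Gamma,\dots,\Phi^{t-1}\Gamma]$. So $\bar Q^t(\cdot|x)$ is singular for $t<k$, while for $t\ge k$ it is absolutely continuous and norm-continuous in $x$. Hence $x\to\lambda_x^{ac}$ is norm-continuous, which gives $X_0=X$. By (\ref{dom}), $\tau=k$ a.s.\ under every policy. For finite $k$, backward induction in (\ref{J}) gives $J_f=T^kV_f$. The assertions follow from Theorem \ref{generic} and Corollary \ref{zeroone}.
\end{proof}

With finitely many actions the standard PI algorithm is well defined, so the two algorithms can be run from the same initial policy. The last example shows that termination in one iteration is due to the smoothing step.

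\begin{proposition}
Let $X=\R$, $A=\{0,1\}$, $x_{t+1}=x_t-a_t$ and $C(x,a)=\min\{1,\max\{x,0\}\}$, and let $m$ be equivalent to Lebesgue measure. For a dense $G_\delta$ set of initial policies, the smoothed algorithm stops after one iteration, while the standard algorithm, with ties resolved in favor of the current action, generates policies $f_n$ such that
\[
\sup_x\,[V_{f_n}(x)-V_*(x)]\ge\frac{\alpha^{n+2}}{1-\alpha}\qquad\forall n\ge0.
\]
\end{proposition}

\begin{proof}
Every $f_0\in\G$ is universal, by Proposition \ref{gauss} with $\Gamma=0$. For each $L\ge1$, the policies $f_0$ for which
\[
E_L:=\{x\in(0,1):f_0(x+j)=0\text{ for }1\le j\le L\}
\]
has positive measure form an open dense set. Take $f_0$ in $\G$ and in all these sets, and let $x\in E_L$.

By induction, $f_n(x+j)=0$ for $n+1\le j\le L$. Indeed, this property gives $V_{f_n}=(1-\alpha)^{-1}$ at those states, so the two actions are tied at $x+j$ for $n+2\le j\le L$. Taking $L=n+1$ yields $V_{f_n}(x+n+1)=(1-\alpha)^{-1}$. On the other hand, always using the action $1$ from that state costs at most $(1-\alpha^{n+2})/(1-\alpha)$.
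\end{proof}

\end{document}
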